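# A Critical Cone Angle for Spiraling in Minimum-Energy Landing

Claude

*Autonomous unpublished manuscript*

**Abstract.** An approach cone restricts the directions from which a vehicle may reach its landing site. We ask whether an optimal landing has a direction of approach at all. For a double integrator with quadratic cost, the answer changes when the half-angle of the cone equals $\arctan\frac12$. In every wider cone, the approach direction exists. At or below this angle, almost every small perturbation of a sufficiently fast straight descent produces a corkscrew: the optimal trajectory meets the cone, circles its axis infinitely many times, and lands in finite time. We give the spiral in closed form and show that it persists under sampling. We also show that a thrust limit can force a spiral in a wider cone, using the quadrotor example of Yu and Topcu.

## I. Introduction

Minimum-energy landing is the following optimal control problem:

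$$
\begin{array}{ll}
\underset{r}{\text{minimize}} & \int_0^T\|\ddot r(t)\|^2dt\\
\text{subject to} & r(0)=r_0,\ \ \dot r(0)=v_0,\ \ r(T)=\dot r(T)=0,\\
& r(t)\in\mathbb K,\ \ 0\le t\le T,
\end{array}\tag{1}
$$

where $r(t)\in\mathbb R^3$ is the position of the vehicle and $\mathbb K=\{r\mid \|r\|\cos\beta\le[r]_3\}$ is the *approach cone* with half-angle $\beta\in(0,\pi/2)$. The *touchdown time* $t_*\le T$ is the first zero of $r$. We say that $r$ has an *approach direction* if $r(t)/\|r(t)\|$ converges as $t\uparrow t_*$.

Yu and Topcu [1, Sec. IV-A] use a sampled version of optimization (1), with thrust and speed limits, to demonstrate infeasibility detection by the proportional-integral projected gradient method (PIPG). There the cone serves to control the direction from which a quadrotor reaches a charging station. The station sits at the vertex, however, where the constraint is not smooth. To our knowledge, it has not been asked whether this direction exists.

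We show that the approach direction exists for all initial states inside the cone if and only if $\tan\beta>1/2$. If $\tan\beta\le1/2$, every optimal trajectory that lands before time $T$ either lies in a plane containing the axis or winds around the axis infinitely many times. The latter happens for a nonempty open set of initial states.

Section II introduces our notation and reviews related work. Section III gives the main result. Section IV applies it to the sampled problem in [1] and treats minimum-time landing. Section V lists the remaining questions.

## II. Preliminaries and related work

### A. Notations and preliminaries

We identify $\mathbb R^3$ with $\mathbb C\times\mathbb R$, write $r=([r]_{1:2},[r]_3)$, and let $s_+=\max\{s,0\}$. The dual cone $\mathbb K^*$ has the same axis as $\mathbb K$ and half-angle $\pi/2-\beta$. The vectors

$$
\mathbf e=(e^{i\theta}\sin\beta,\cos\beta),\quad \mathbf f=(ie^{i\theta},0),\quad \mathbf n=(-e^{i\theta}\cos\beta,\sin\beta)
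$$

form an orthonormal frame on $\partial\mathbb K$ at azimuth $\theta$. For a state $(r,v)$ with $r\in\mathbb K\setminus\{0\}$, we let

$$
D=-\frac{[v]_3}{[r]_3},\qquad z=\frac{[r]_{1:2}}{[r]_3},\qquad \dot z=\frac{[v]_{1:2}-z[v]_3}{[r]_3}.
$$

Thus $\dot z=0$ exactly when $v$ is parallel to $r$. The state is *planar* if $\operatorname{Im}(\bar z\dot z)=0$, that is, if $r$ and $v$ lie in a plane containing the axis.

A curve $r\in H^2_{\rm loc}$ with values in $\mathbb K$ is an *extremal* on an open interval if its fourth distributional derivative $\nu$ is a locally finite $\mathbb K^*$-valued measure and $\langle r,d\nu\rangle=0$. An extremal is $C^2$, and it is a cubic polynomial on any interval where it lies in $\operatorname{int}\mathbb K$. A *contact* is a time at which $r=\ell\mathbf e$ with $\ell>0$. On the set of contacts, $\nu$ points along $\mathbf n$, and the constraint $r\in\mathbb K$ gives

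$$
\langle\mathbf n,\dot r\rangle=0,\qquad \ell\langle\mathbf n,\ddot r\rangle\ge\langle\mathbf f,\dot r\rangle^2\cot\beta. \tag{2}
$$

Equality holds on any interval of contacts.

A *descent* is a curve in $\mathbb K$ of the form

$$
r(t)=\frac16\int_{(0,\infty)}(s-t)_+^3\,d\nu(s),\qquad t\ge0,\tag{3}
$$

where $\nu\neq0$ is $\mathbb K^*$-valued, $\int(1+s^3)\,d|\nu|<\infty$, and $\langle r,d\nu\rangle=0$. Its touchdown time is $t_*=\sup\operatorname{supp}\nu\in(0,\infty]$. Each tail $r(t_1+\cdot)$ with $t_1<t_*$ is again a descent. A descent is *flat* if $t_*<\infty$ and $\nu(\{t_*\})=0$. For nonzero $p\in\mathbb K\cap\mathbb K^*$, the *straight descent* $(1-t)_+^3p$ is an example that is not flat.

We will use the quantities

$$
I=2\|\dot r\|^2-3\langle r,\ddot r\rangle,\qquad J=[\,r\times r^{(3)}-\dot r\times\ddot r\,]_3 .
$$

**Lemma 1.**

1. Any solution of optimization (1) is an extremal on $(0,T)$.
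2. If $r$ is a descent with $t_*\le T$, and $q\in H^2$ has the same initial and final states, then
$$
\int_0^T\|\ddot q\|^2-\int_0^T\|\ddot r\|^2=\int_0^T\|\ddot q-\ddot r\|^2+2\int\langle q,d\nu\rangle.\tag{4}
$$
Hence $r$ is the unique solution of optimization (1) for its initial state.
3. Along an extremal, $J$ is constant, $I$ is a polynomial of degree at most two, and almost everywhere
$$
\dot I=\langle\dot r,\ddot r\rangle-3\langle r,r^{(3)}\rangle,\qquad \ddot I=\|\ddot r\|^2-2\langle\dot r,r^{(3)}\rangle.\tag{5}
$$
In particular, $I=J=0$ along a descent with $t_*<\infty$.

*Proof.* See Appendix A. ∎

Let $A,\mu>0$, let $\lambda\in\mathbb R$, and let $O$ be an orthogonal map that fixes the axis pointwise. We call the states $(r,v)$ and $(AOr,\,AO(\mu v-3\lambda r))$ *equivalent*. The corresponding transformation of curves is

$$
\tilde r(t)=A(1-\lambda t)^3\,O\,r\Big(\frac{\mu t}{1-\lambda t}\Big),\qquad 0\le t<\tilde t_*,\qquad \frac1{\tilde t_*}=\frac\mu{t_*}+\lambda.\tag{6}
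$$

**Lemma 2.**

1. If $r$ is a descent and $\mu/t_*+\lambda>0$, then $\tilde r$, extended by zero, is a descent. If also $t_*<\infty$, then $\tilde r$ is flat exactly when $r$ is.
2. Any two descents with equivalent initial states are related by (6).

*Proof.* See Appendix A. ∎

The covariance of the fourth derivative under (6) is a case of Bol's classical identity [2]. The conservation laws in Lemma 1 are the Noether integrals of the Möbius and rotational symmetries.

### B. Optimal landing and optimal spirals

The approach cone is a standard constraint in convex powered-descent guidance [3]. The closest structural results are due to Leparoux, Hérissé and Jean [4]. They determine the switching pattern of the thrust magnitude in the presence of the cone. They also bound the number of contacts when the mass is constant and the cone is a half-space. Recent guidance laws treat a ground constraint [5] and a pyramid [6]. These works do not address winding at the vertex of a circular cone.

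Optimal logarithmic spirals were found by Zelikin and Borisov [7] and by Chukanov and Milyutin [8], in Fuller's problem with control in a disk. Manita and Ronzhina [9] extend them to a perturbed problem. Those problems have no state constraint, and the spirals constructed there form lower-dimensional families. State constraints of order three are known to cause chattering [10], [11]. The cone constraint has order two, and optimization (1) has an unconstrained control and a strongly convex cost.

## III. The critical cone angle

We make the following assumption, under which optimization (1) is feasible and has a unique solution in $H^2$. We extend this solution by zero after time $T$.

**Assumption 1.** The initial position satisfies $r_0\in\operatorname{int}\mathbb K$.

Our first step is an explicit descent on the boundary of the cone. If $\tan\beta<1/2$, we let

$$
\kappa=\frac1{\sqrt{1-5\sin^2\beta}},\qquad k=\frac32+\sqrt{\kappa^2+\frac54},\qquad S(t)=(1-t)_+^k\big((1-t)^{i\kappa}\tan\beta,\,1\big).
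$$

If $\tan\beta=1/2$, we let $S(t)=e^{-t}(\frac12e^{-it},1)$.

**Proposition 1.** If $\tan\beta\le1/2$, then $S$ is a descent.

*Proof.* Let $\tan\beta<1/2$. Then $\kappa>1$, $k>3$, and

$$
\tan^2\beta=\frac{\kappa^2-1}{4\kappa^2+1}.\tag{7}
$$

The fourth derivative of $s^\xi$ is $P(\xi)s^{\xi-4}$, where $P(\xi)=((\xi-\frac32)^2-\frac54)^2-1$. We have $P(k)=\kappa^4-1$ and $P(k+i\kappa)=-(4\kappa^2+1)(\kappa^2+1)$. With $s=1-t>0$, this gives

$$
S^{(4)}=(\kappa^4-1)\,s^{k-4}(-s^{i\kappa}\cot\beta,\,1),
$$

which is an integrable positive multiple of $\mathbf n$. If $\tan\beta=1/2$, then $S^{(4)}=e^{-t}(-2e^{-it},1)$ is also a positive multiple of $\mathbf n$. In both cases Taylor's formula gives (3). ∎

A *spiral* is an image of $S$ under (6) with finite touchdown time. For $\tan\beta<1/2$, the spirals are the curves

$$
A(1-at)^k(1-\lambda t)^{3-k}\left(e^{i\theta_0}\Big(\frac{1-at}{1-\lambda t}\Big)^{\pm i\kappa}\tan\beta,\ 1\right),\qquad 0\le t<\frac1a,\tag{8}
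$$

where $a>\max\{\lambda,0\}$. Every spiral winds around the axis infinitely many times. We call $r$ a *corkscrew* if, for some $t_1\in(0,t_*)$, it is a cubic in $\operatorname{int}\mathbb K$ on $[0,t_1)$ and $r(t_1+\cdot)$ is a spiral.

The next two lemmas identify the only way in which the approach direction can fail to exist, and exclude it in wide cones. The third supplies descents in narrow cones.

**Lemma 3.** Suppose that Assumption 1 holds and $r$ solves optimization (1). If $t_*<T$, then $r$ is a descent. If $r$ has no approach direction, then $r$ is a flat descent.

*Proof.* See Appendix B. ∎

**Lemma 4.** If $\tan\beta>1/2$, then there is no flat descent.

*Proof.* See Appendix C. ∎

**Lemma 5.** If $\tan\beta\le1/2$, then there is a constant $c=c(\beta)$ with the following property. Every nonplanar state with position in $\operatorname{int}\mathbb K$ is equivalent to a state that satisfies $D\le c|\dot z|$ and is the initial state of a descent.

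*Proof.* See Appendix D. ∎

These lemmas give our main result.

**Theorem 1.** Suppose that Assumption 1 holds and $r$ solves optimization (1).

1. If $\tan\beta>1/2$, then $r$ has an approach direction.
2. If $\tan\beta\le1/2$, then $r$ either has an approach direction or is a corkscrew. When $t_*<T$, it is a corkscrew if and only if $(r_0,v_0)$ is nonplanar.
3. If $\tan\beta\le1/2$, and $(r_0,v_0)$ is nonplanar and satisfies
$$
D>\frac3T+c(\beta)\,|\dot z|,\tag{9}
$$
then $t_*<T$ and $r$ is a corkscrew.

*Proof.* The first statement follows from Lemmas 3 and 4.

For the second statement, Lemma 3 allows us to assume that $r$ is a descent. If it has no contact, then it is straight. Otherwise let $t_1$ be its first contact. By (2), $\dot r(t_1)$ lies in the span of $\mathbf e$ and $\mathbf f$.

Suppose that $\langle\mathbf f,\dot r(t_1)\rangle=0$. The state at $t_1$ is then equivalent to the initial state of $(1-t)_+^3\mathbf e$, which is a descent because $\mathbb K\subset\mathbb K^*$. By Lemma 2 and (3), $r$ is a linear combination of $(t_*-t)_+^3\mathbf e$ and $(t_1-t)_+^3\mathbf n$. In this case, as in the straight case, the initial state is planar and the approach direction exists.

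Suppose that $\langle\mathbf f,\dot r(t_1)\rangle\ne0$. The state at $t_1$ is then equivalent to the initial state of $S$, so $r$ is a corkscrew by Lemma 2. Its initial state is nonplanar, since otherwise uniqueness would make $r$ invariant under a reflection.

For the third statement, let $D'$ and $\dot z'$ belong to the state supplied by Lemma 5. Let $(A,O,\mu,\lambda)$ map that state to $(r_0,v_0)$. Then $D=\mu D'+3\lambda$ and $|\dot z|=\mu|\dot z'|$, so $3\lambda\ge D-c|\dot z|>3/T$. Lemma 2 gives a descent from $(r_0,v_0)$ with touchdown time at most $1/\lambda<T$. It equals $r$ by Lemma 1, and the second statement applies. ∎

We make three comments on Theorem 1. First, the critical angle $\arctan\frac12\approx26.57^\circ$ does not depend on the horizon or on the size of the initial state. Equation (7) shows where it comes from: the winding rate $\kappa$ diverges as $\tan^2\beta\uparrow1/4$.

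Second, a corkscrew never bounces off the cone. Its contacts form a single interval, so a bound on the number of boundary arcs does not bound the winding.

Third, straight descents are exceptional in narrow cones. If $v_0=-Dr_0$ with $D>3/T$, then the solution is $(1-Dt/3)_+^3r_0$. Condition (9) holds in a neighborhood of this state, and planar states have measure zero. Hence almost every nearby state produces a corkscrew, even when the unperturbed descent is vertical.

## IV. Applications in quadrotor landing

The quadrotor in [1] has mass $m=0.35$ and thrust $u=m(\ddot r+(0,g))$, where $g=9.8$. Its limits are

$$
\|\dot r\|\le5,\qquad \|u\|\le\rho_2=5,\qquad [u]_3\ge2,\qquad \|u\|\cos\tfrac\pi4\le[u]_3 .\tag{10}
$$

Under the boundary conditions in (1), $\int\|u\|^2$ and $m^2\int\|\ddot r\|^2$ differ by a constant.

### A. Minimum-energy landing with limits and sampling

The limits in (10) do not remove the corkscrews. Let $r$ be a descent with $t_*<\infty$, and let $d_0>0$ be the distance from $r_0$ to $\partial\mathbb K$. By (3), $\ddot r\in\mathbb K^*$ and $\langle r_0,\ddot r\rangle$ is nonincreasing. Since $I=0$,

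$$
d_0\|\ddot r(t)\|\le\langle r_0,\ddot r(t)\rangle\le\langle r_0,\ddot r(0)\rangle=\tfrac23\|v_0\|^2 .
$$

By (5), $\langle\dot r,\ddot r\rangle$ has derivative $\frac32\|\ddot r\|^2$. It vanishes at $t_*$, so the speed is nonincreasing. The hover thrust $(0,mg)$ is at distance $1.43$ from the boundary of the thrust set. Therefore (10) holds strictly whenever

$$
\|v_0\|<5,\qquad\|v_0\|^2\le6d_0.\tag{11}
$$

For example, let $\beta=\pi/9$ and $T=12$. Then (9) and (11) hold near the state on the axis with height $15$ and downward speed $4$.

The problem solved by PIPG in [1] keeps $u$ constant on intervals of length $\Delta$, where $T/\Delta$ is an integer. It imposes the state constraints only at the sampling times. We call it the *sampled problem*.

**Proposition 2.** Suppose that Assumption 1 holds, $\tan\beta<1/2$, and $(r_0,v_0)$ is nonplanar and satisfies (9) and (11). For small $\Delta$, the sampled problem is feasible, and its optimal trajectory makes at least

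$$
\frac{\kappa}{2\pi k}\log\frac1\Delta-O(1)
$$

turns around the axis.

*Proof.* See Appendix E. ∎

These turns shrink quickly. Near touchdown, each one divides the height by about $e^{2\pi k/\kappa}>535$, so a coarse grid shows only the beginning of the spiral.

### B. Minimum-time landing at the boundary of feasibility

The experiment in [1] uses $\beta=\pi/4$, which is above the critical angle. We now show that an active thrust limit can force a spiral in this cone as well. For $\gamma>1$, define $\omega=\sqrt{(3\gamma-2)/2}$, $\psi\in(0,\pi/2)$ and $\Phi(\gamma)$ by

$$
\tan\psi=\frac{\gamma(\gamma-1)\cot\beta}{(\gamma-\frac12)\sqrt{\gamma(\gamma+2)}},\qquad
\Phi(\gamma)=\Big(1-\frac{4(\gamma-1)\cot^2\beta}{3(\gamma-\frac12)(\gamma+2)}\Big)\cos\psi .
$$

**Theorem 2.** Suppose that $\Phi(\gamma)=mg/\rho_2$. Let $A=\frac12(\frac{\rho_2}m\cos\psi-g)>0$, let $s_0>0$, and let

$$
r(t)=As^2(s^{i\omega}\tan\beta,\,1),\qquad s=s_0-t\in[0,s_0].
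$$

Then $r$ is the only trajectory from its initial state that satisfies $\|u\|\le\rho_2$ and stays in $\mathbb K$ on $[0,s_0]$. If the initial position is lowered by any $\delta>0$, then no such trajectory exists.

*Proof.* We have $\ddot r=A((2+i\omega)(1+i\omega)s^{i\omega}\tan\beta,\,2)$ and $|(2+i\omega)(1+i\omega)|=\frac32\sqrt{\gamma(\gamma+2)}$. Thus the equation $\Phi(\gamma)=mg/\rho_2$ implies that the thrust $u$ has norm $\rho_2$ and makes angle $\psi$ with the axis.

Let $d\nu=s^{\gamma-2}(-s^{i\omega}\cot\beta,1)\,dt$. This measure is $\mathbb K^*$-valued and orthogonal to $r$. Let

$$
p(t)=\int_t^{s_0}(t'-t)\,d\nu(t')=s^\gamma\Big(\frac{-s^{i\omega}\cot\beta}{(\gamma+i\omega)(\gamma-1+i\omega)},\ \frac1{\gamma(\gamma-1)}\Big).
$$

Since $|(\gamma+i\omega)(\gamma-1+i\omega)|=(\gamma-\frac12)\sqrt{\gamma(\gamma+2)}$, the vector $p$ also makes angle $\psi$ with the axis. It has the same azimuth as $u$, because

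$$
(2+i\omega)(1+i\omega)(\gamma+i\omega)(\gamma-1+i\omega)=-(\tfrac\gamma2-1)^2-\omega^2(\gamma+1)^2<0 .
$$

Hence $u=\rho_2p/\|p\|$.

Now let $q$ stay in $\mathbb K$, have thrust $\|\tilde u\|\le\rho_2$, and start from the initial state of $r$ lowered by $\delta\ge0$. Taylor's formula and Fubini's theorem give

$$
0\le\int\langle q,d\nu\rangle=-\frac{\delta s_0^{\gamma-1}}{\gamma-1}+\frac1m\int_0^{s_0}\langle p,\tilde u-u\rangle\,dt .
$$

The last integrand is negative wherever $\tilde u\ne u$. Thus $\delta=0$ and $\tilde u=u$ almost everywhere. ∎

The function $\Phi$ tends to $1$ as $\gamma\downarrow1$ and to $\sin\beta$ as $\gamma\to\infty$. Theorem 2 therefore applies whenever $\sin\beta<mg/\rho_2<1$. It also applies to the parameters of [1], where $\beta=\pi/4$ and

$$
\Phi(16)\approx0.6858<\frac{mg}{\rho_2}=0.686<0.6868\approx\Phi(17).
$$

Take a root $\gamma\in(16,17)$ and $s_0=2$. The spiral starts at height about $1.5$ with speed below $4.4$. It has $\psi<\pi/4$ and $[u]_3>mg$, so it satisfies all of (10). Each turn divides the height by less than $14$. From this state, the spiral is the only way to land, and so it is the minimum-time landing. From any lower position with the same velocity, the measure $\nu$ proves that the continuous-time problem is infeasible for every horizon.

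## V. Conclusions

We determined when a minimum-energy landing in a circular cone has an approach direction. It always does if $\tan\beta>1/2$. Otherwise, an open set of initial states produces a cubic arc followed by an exact spiral.

Two questions remain. Our constant $c(\beta)$ comes from compactness, and we have not computed its best value. Also, Theorem 2 gives only a sufficient condition for spiraling under an active thrust limit. We do not know whether the solvability of $\Phi(\gamma)=mg/\rho_2$ is necessary for a forced spiral.

## Appendix A: Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Let $\varphi\ge0$ be a test function on $(0,T)$. The admissible variations $r+\epsilon\varphi p$, with $p\in\mathbb K$ and $\epsilon>0$, show that $\langle p,r^{(4)}\rangle$ is a nonnegative distribution. Hence $r^{(4)}$ is a $\mathbb K^*$-valued measure. The variations $(1\pm\epsilon\varphi)r$ give $\langle r,d\nu\rangle=0$.

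For a descent, $\ddot r(t)=\int(s-t)_+d\nu(s)$. Fubini's theorem gives $\int\langle\ddot r,\ddot q-\ddot r\rangle=\int\langle q-r,d\nu\rangle$, which proves (4).

Differentiating $I$ twice and using $\langle r,d\nu\rangle=0$ gives (5). Further,

$$
d\ddot I=-2\langle\dot r,d\nu\rangle,\qquad dJ=[r\times d\nu]_3 .
$$

Both measures vanish on the set of contacts, by (2) and $[\mathbf e\times\mathbf n]_3=0$. They also vanish where $r=0$, since there $\dot r\in\mathbb K\cap(-\mathbb K)=\{0\}$. ∎

*Proof of Lemma 2.* Apart from the factor $AO$, transformation (6) sends the kernel $(s-t)_+^3$ to

$$
(\mu+\lambda s)^3\Big(\frac s{\mu+\lambda s}-t\Big)_+^3 .
$$

Thus $\tilde r$ has the form (3), where the measure is the image of $(\mu+\lambda s)^3AO\,d\nu(s)$ under $s\mapsto s/(\mu+\lambda s)$. This proves the first statement.

For the second, suppose that $(A,O,\mu,\lambda)$ maps the first initial state to the second. For large $L$, apply $(A,O,\mu,\lambda+L)$ to the first descent and $(1,\mathrm{Id},1,L)$ to the second. The resulting descents have the same initial state and finite touchdown times, so they coincide by Lemma 1. Inverting the second substitution gives (6). ∎

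## Appendix B: Proof of Lemma 3

The measure $\nu$ vanishes near time $0$ by Assumption 1. If $t_*<T$, then $\dot r(t_*)=0$, and optimality gives $r=0$ after $t_*$. Taylor's formula shows that $r$ is a descent. Since $6r(t)/(t_*-t)^3\to\nu(\{t_*\})$, it has an approach direction unless it is flat.

Now let $t_*=T$, and regard all functions as functions of $s=T-t$. Since $\ddot r\in L^2$, we have $\dot r=o(s^{1/2})$ and $r=o(s^{3/2})$. It follows that $\int_0^s|I|=o(s^2)$. As $I$ is a polynomial, $I=O(s^2)$.

Let $y=\|r\|^{1/3}$. The identity $(\|r\|^2)''=\frac{10}3\|\dot r\|^2-\frac23I$ and the Cauchy–Schwarz inequality give

$$
y''\ge-\frac I{9y^5}.
$$

The function $[\ddot r]_3$ is convex, so it has a limit in $(-\infty,\infty]$ as $s\downarrow0$. If this limit is infinite, then $y/s^{2/3}\to\infty$, and so $y''\ge-Cs^{-4/3}$ near $0$. Integrating from a fixed time gives $y'\le C's^{-1/3}$. Hence $y=O(s^{2/3})$, a contradiction.

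The limit is therefore finite, and Taylor's formula gives $\int s\,d[\nu]_3<\infty$. Since $|\nu|\le[\nu]_3/\sin\beta$, the vector $\ddot r$ has a limit $a$. If $a\ne0$, then $2r/s^2\to a$ and the approach direction exists.

If $a=0$, then the convex function $[\ddot r]_3$ has nonnegative right derivative at $s=0$, since otherwise $[r]_3$ would be negative nearby. Hence $\nu$ is finite, and

$$
r(t)=\frac16\int_{(t,T)}(t'-t)^3d\nu(t')+\frac16(T-t)^3a'
$$

for some vector $a'$. If $a'\ne0$, then the approach direction exists. If $a'=0$, then $r$ is a flat descent. ∎

## Appendix C: Proof of Lemma 4

Suppose that $r$ is a flat descent. Its contacts accumulate at $t_*$, because $t_*\in\operatorname{supp}\nu$ is not an atom. If $\beta>\pi/4$, then (3) gives $r(t)\in\mathbb K^*\setminus\{0\}\subset\operatorname{int}\mathbb K$ for $t<t_*$, a contradiction. We therefore assume $\beta\le\pi/4$.

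**Step 1: all contacts are equivalent.** At each contact, $\langle\mathbf f,\dot r\rangle\neq0$. Otherwise Lemma 2 would relate the tail to a straight descent, which is not flat. Hence the states at any two contacts are equivalent, and their tails are related by (6). The number

$$
b=\frac{3\tan\beta}2\cdot\frac{\ell\langle\mathbf n,\ddot r\rangle}{\langle\mathbf f,\dot r\rangle^2}
$$

is unchanged by (6), so it is the same at all contacts. By (2), $b\ge3/2$.

**Step 2: the contacts form an interval.** Suppose that $r$ lies in $\operatorname{int}\mathbb K$ between two contacts. Let $c_0,\dots,c_3$ be the Bézier control points of this cubic arc. Expanding $I=0$ and $J=0$ gives

$$
\|c_1\|^2=\langle c_0,c_2\rangle,\quad\|c_2\|^2=\langle c_1,c_3\rangle,\quad\langle c_1,c_2\rangle=\langle c_0,c_3\rangle,\tag{12}
$$

$$
[c_0\times c_3]_3=3[c_1\times c_2]_3.\tag{13}
$$

These equations, the tangency conditions in (2), and the value of $b$ at each end are preserved by $c_j\mapsto A\mu^jOc_j$. We may thus assume that

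$$
\begin{aligned}
c_0&=(\tan\beta,1),& c_1&=((\alpha_1+i\eta_1)\tan\beta,\ \alpha_1),\\
c_3&=(e^{i\theta}\tan\beta,1),& c_2&=((\alpha_2-i\eta_2)e^{i\theta}\tan\beta,\ \alpha_2),
\end{aligned}
$$

where $\theta\in[0,\pi]$ and $\eta_1\eta_2\ne0$. Let $\delta=1-\cos\theta$. Evaluating $b$ at the two ends gives

$$
\alpha_2\delta-\eta_2\sin\theta=b\eta_1^2,\qquad\alpha_1\delta-\eta_1\sin\theta=b\eta_2^2 .\tag{14}
$$

In particular, $\delta>0$. We set

$$
y_j=\frac{\eta_j}{\sqrt\delta},\quad\sigma=\sqrt{2-\delta},\quad\epsilon=\delta\sin^2\beta,\quad x=by_1y_2,\quad F=1-x^2+\frac xb .
$$

Then (14) reads $\alpha_2=by_1^2+\sigma y_2$ and $\alpha_1=by_2^2+\sigma y_1$. With these relations, (12) and (13) become

$$
\alpha_2-\alpha_1^2=\epsilon(b+1)y_1^2,\quad\alpha_1-\alpha_2^2=\epsilon(b+1)y_2^2,\quad1-\alpha_1\alpha_2=\epsilon F,\tag{15}
$$

$$
b(y_1^3+y_2^3)=\sigma(\tfrac13-x^2).\tag{16}
$$

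The first two equations in (15) give $\alpha_1,\alpha_2>0$ and $\alpha_1\alpha_2<1$, so $F>0$. The identity $\alpha_1(1-\alpha_1\alpha_2)=\alpha_2(\alpha_2-\alpha_1^2)+(\alpha_1-\alpha_2^2)$ and its symmetric counterpart give

$$
\alpha_1F=(b+1)(\alpha_2y_1^2+y_2^2),\qquad\alpha_2F=(b+1)(\alpha_1y_2^2+y_1^2).\tag{17}
$$

Multiply the first equation in (17) by $y_2$ and the second by $y_1$. The difference of the resulting equations is

$$
(y_2^3-y_1^3)\big(bF-(b+1)(1-x)\big)=0 .
$$

If $x<0$, then $y_1\ne y_2$ and $F<1$, so neither factor vanishes. Hence $x>0$, and (16) gives $\sigma\ne0$. The sum of the same two equations is

$$
\big(b(y_1^3+y_2^3)+2\sigma x/b\big)(1-x-x^2)=(b+1)(y_1^3+y_2^3).
$$

Substituting (16) and dividing by $\sigma$ gives

$$
bx(1+x)(\tfrac13-x^2)=N,\qquad N:=2x-x^2-2x^3-\tfrac13.\tag{18}
$$

Next, multiply the two equations in (17) and apply the Cauchy–Schwarz inequality. This yields $F\ge(b+1)y_1y_2(1+(\alpha_1\alpha_2)^{-1/2})>2(b+1)y_1y_2$, that is,

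$$
1-2x-x^2>x/b.\tag{19}
$$

In particular, $0<x<1/2$. Since $b\ge3/2$, equation (18) implies

$$
0\le\tfrac23N-x(1+x)(\tfrac13-x^2)=(x-\tfrac13)(x^3-x+\tfrac23).
$$

Hence $x\ge1/3$, and so $\frac43x^2-N=(x-\frac13)(2x^2+3x-1)\ge0$. Using (18) again,

$$
\frac xb=\frac{x^2(1+x)(\frac13-x^2)}N\ge\tfrac34(1+x)(\tfrac13-x^2)\ge\tfrac13-x^2\ge1-2x-x^2 .
$$

This contradicts (19).

**Step 3: a boundary arc cannot reach the vertex.** By Step 2, $r=\ell(t)\mathbf e(\theta(t))$ on some interval $[t_1,t_*)$. By Step 1, $\dot\theta\ne0$ there. Let $v,a,j$ denote $\dot r/\ell$, $\ddot r/\ell$, $r^{(3)}/\ell$, with subscripts for their components in the frame $(\mathbf e,\mathbf f,\mathbf n)$. Then

$$
v_e=\dot\ell/\ell,\quad v_f=\dot\theta\sin\beta,\quad a_e=\dot v_e+v_e^2-v_f^2,\quad a_f=(2v_e\dot\theta+\ddot\theta)\sin\beta,\quad a_n=v_f^2\cot\beta .
$$

The equations $I=\dot I=J=0$ give, almost everywhere,

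$$
a_e=\tfrac23(v_e^2+v_f^2),\quad j_e=\tfrac13(v_ea_e+v_fa_f),\quad j_f=v_ea_f-v_fa_e+v_fa_n\cot\beta .
$$

Substituting these into $\ddot I=0$, which reads $\|a\|^2=2(v_ej_e+v_fj_f)$, we obtain

$$
(a_f-\tfrac43v_ev_f)^2=(\cot^2\beta-\tfrac{16}9)\,v_f^4 .
$$

Let $w=1/\dot\theta$. The last equation says that the continuous function $E=\frac23v_ew-\dot w$ satisfies $E^2=1-\frac{25}9\sin^2\beta$. Thus $E$ is constant, $w$ is $C^2$, and $v_e=3(\dot w+E)/(2w)$. Equating the two expressions for $a_e$ now gives

$$
\dot w^2-2w\ddot w=1-5\sin^2\beta .
$$

It follows that $w$ is smooth and $w^{(3)}=0$. So $w$ is a quadratic polynomial with discriminant $1-5\sin^2\beta$. If $\tan\beta>1/2$, this discriminant is negative and $w$ has no real zero. Then $\dot\ell/\ell=v_e$ is bounded on $[t_1,t_*)$, which contradicts $\ell(t_*)=0$. ∎

## Appendix D: Proof of Lemma 5

We extend $S$ backward by cubic arcs and show that these arcs reach every nonplanar state up to equivalence. We will use invariance of domain: a continuous injection from an open subset of $\mathbb R^2$ into $\mathbb R^2$ has open image [12, Thm. 2B.3].

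Let $\nu_S$ be the measure of $S$, and fix $\mathbf n$ to be the normal at $S(0)$. Define

$$
q_h(s)=\frac16\int(s+t)^3d\nu_S(t)+\frac{hs^3}6\mathbf n,\qquad\mathbb A=\{(h,s)\in\mathbb R_+^2\mid q_h([0,s])\subset\mathbb K\}.
$$

The set $\mathbb A$ is closed. For $(h,s)\in\mathbb A$, the arc $t\mapsto q_h(s-t)$ followed by $S$ is a descent with initial state

$$
X(h,s)=(q_h(s),-q_h'(s)).
$$

This state has height at least $1$. It also has $\dot z\neq0$. Otherwise it would be equivalent to the initial state of a straight descent, and Lemma 2 would put $S$ on a ray.

**Step 1: $s$ and $hs^3$ are bounded on $\mathbb A$.** The leading coefficient of $q_h$ is a positive multiple of

$$
\big(-(h'+1/\xi)\cot\beta,\ \ h'+1/d\big),\qquad h'\ge0,\quad d=\operatorname{Re}\xi,
$$

where $\xi=k-3+i\kappa$ if $\tan\beta<1/2$, and $\xi=1+i$ if $\tan\beta=1/2$. In the first case $\kappa^2=d^2+3d+1$, so $|\xi|\le2d+1$, and (7) gives

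$$
\frac{\tan^2\beta}d=\frac{d+3}{(2d+1)(2d+5)}\le\frac3{5|\xi|}.
$$

The bound $\tan^2\beta/d\le3/(5|\xi|)$ also holds in the second case. Therefore

$$
|h'+1/\xi|\ge\frac{h'+1/|\xi|}{\sqrt2}>(h'+1/d)\tan^2\beta,
$$

and the leading coefficient lies outside $\mathbb K$. Since also $\mathbf n\notin\mathbb K$, its distance from $\mathbb K$ is at least a positive constant times $1+h$. The other coefficients do not depend on $h$. Thus $(1+h)s^3\le C(1+s^2)$ on $\mathbb A$, which proves the claim.

Consequently, any sequence in $\mathbb A$ with $h\to\infty$ has a subsequence along which $s\to0$ and

$$
q_h(s)\to S(0)+\sigma\mathbf n,\qquad sq_h'(s)\to3\sigma\mathbf n,\qquad\frac{q_h'(s)}{1+hs^2}\to-(1-\vartheta)\dot S(0)+\frac\vartheta2\mathbf n,\tag{20}
$$

for some $\sigma\ge0$ and $\vartheta\in[0,1]$.

**Step 2: $D/|\dot z|$ is bounded on $X(\mathbb A)$.** This ratio is continuous where $\dot z\neq0$, and it is unchanged by a positive rescaling of the velocity. It is therefore bounded on compact subsets of $\mathbb A$. It is also bounded along any sequence satisfying (20), because the first and third limits are linearly independent. Indeed, $\dot S(0)$ has a nonzero $\mathbf f$-component, and $S(0)\perp\mathbf n$. Let $c$ be an upper bound.

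**Step 3: the set $\mathbb A'=\{(h,s)\in\mathbb A\mid q_h(s)\in\operatorname{int}\mathbb K\}$ is open.** Let $G(h,s)=[q_h(s)]_3^2\tan^2\beta-|[q_h(s)]_{1:2}|^2$. The formula for $S$ extends analytically to negative times and remains on $\partial\mathbb K$. The cubic $q_0$ is the Taylor polynomial of $S(-s)$, and $S^{(4)}(0)$ is a positive multiple of $\mathbf n$. Hence, locally uniformly in $h$,

$$
G(h,s)=C_1hs^3-C_2s^4+O(hs^4+s^5),\qquad C_1,C_2>0 .
$$

Thus every $(h,s)\in\mathbb A'$ has $h,s>0$, and $\mathbb A'$ contains $(1,s)$ for all small $s>0$.

Let $(h,s)\in\mathbb A'$, and suppose that $G(h,s')=0$ for some $s'\in(0,s)$. By (2) and Lemma 2, the tail from this contact is an image of $S$ or of $(1-t)_+^3\mathbf e$. It therefore lies on $\partial\mathbb K$. The polynomial $G(h,\cdot)$ then vanishes identically, a contradiction. So the polynomial $G(h,s')/s'^3$ is positive for all $s'\in[0,s]$. This condition is open in $(h,s)$.

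**Step 4: every nonplanar state is reached.** For a state with $\dot z\ne0$, let $\zeta=z\overline{\dot z}/|\dot z|$. States with equal or conjugate values of $\zeta$ are equivalent. The nonplanar states with position in $\operatorname{int}\mathbb K$ correspond to the two half-disks

$$
\Omega=\{\zeta\mid|\zeta|<\tan\beta,\ \operatorname{Im}\zeta\ne0\}.
$$

Let $Z:\mathbb A'\to\mathbb C$ give the value of $\zeta$ at $X(h,s)$.

The map $Z$ is injective. Indeed, if two values agree, the corresponding descents are related by (6). This relation matches their first contacts, which by Step 3 are the starting points of $S$. It thus restricts to a relation of the form (6) from $S$ to itself. Only the identity parameters fix a nonplanar state, so the original change of time is a translation and the original factor is the identity. The translation fixes time $0$, so the two descents coincide.

By invariance of domain, $Z(\mathbb A')$ is open. It meets $\Omega$, because $X(1,s)$ tends to the nonplanar initial state of $S$ as $s\downarrow0$.

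Finally, $Z(\mathbb A')\cap\Omega$ is closed in $\Omega$. Suppose that $Z(h,s)\to\zeta\in\Omega$ along a sequence. If $h$ stays bounded, a subsequence converges in $\mathbb A$, and its limit lies in $\mathbb A'$ because $|\zeta|<\tan\beta$. Otherwise we may assume (20). Then $\sigma=0$ gives $|\zeta|=\tan\beta$, while $\sigma>0$ gives $\operatorname{Im}\zeta=0$ by the first two limits. Both are impossible.

Hence $Z(\mathbb A')$ contains one of the two half-disks. Together with Step 2, this proves the lemma. ∎

## Appendix E: Proof of Proposition 2

Let $r$ be the corkscrew given by Theorem 1, and extend its first cubic arc to small negative times. Its third derivative is bounded by (3). Let $\mathcal Qr$ be Schoenberg's quadratic spline [13], with knots in $\Delta\mathbb Z$ and B-spline coefficients $r((j+\frac12)\Delta)$. Its values are convex combinations of values of $r$. So, for small $\Delta$, it lies in $\mathbb K$ and vanishes near $T$.

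The operator $\mathcal Q$ reproduces affine functions and changes a quadratic by a constant of order $\Delta^2$. By Taylor's formula, $\mathcal Qr-r$ and its first derivative are $O(\Delta^2)$, and its second derivative is $O(\Delta)$.

Let $\chi$ be a fixed smooth cutoff that equals $1$ near $0$ and is supported where $r\in\operatorname{int}\mathbb K$. Adding $\mathcal Q(\chi L)$, for an affine function $L$ of size $O(\Delta^2)$, restores the initial state. Since (10) holds strictly along $r$, the resulting spline is feasible for small $\Delta$. By (4), its cost exceeds that of $r$ by $O(\Delta^2)$.

Let $q$ be the optimal sampled trajectory. Its acceleration is bounded by (10). It is therefore within $O(\Delta^2)$ of its piecewise linear interpolant, which lies in $\mathbb K$. Thus $\int\langle q,d\nu\rangle\ge-O(\Delta^2)$. Equation (4) now gives $\|\ddot q-\ddot r\|_{L^2}=O(\Delta)$, and so $\|q-r\|_\infty=O(\Delta)$.

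By (8), on its spiral part $r$ has distance of order $(t_*-t)^k$ from the axis and azimuth $\pm\kappa\log(t_*-t)+O(1)$. On this part, the azimuths of $q$ and $r$ differ by less than $1$ as long as $t_*-t\ge C\Delta^{1/k}$, for a large constant $C$. During that time the azimuth of $q$ changes by at least $\frac\kappa k\log\frac1\Delta-O(1)$. ∎
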